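# A group labeling method and the complexity of discrete zero point problems with several values

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the computation of a discrete zero point of a correspondence that assigns $d$ vectors in the plane to each lattice point of a square. The correspondence is given by a Boolean circuit, splits locally into separated gross direction preserving branches, and has one branch that points inward on the boundary. A zero point then exists, and the vector labeling algorithm of van der Laan, Talman and Yang finds one. We prove that for every fixed $d\ge5$ the search problem is complete for the class of total search problems associated with Frege proofs, which contains PPAD, PPA, PPP and PLS. The problem is PPA-complete for $d=2$, and hard for both PPA and PPA-3 for $d=3,4$. Hardness holds on instances that satisfy all the hypotheses, with any zero point accepted as an answer. The main proof labels the edges of a grid with elements of a perfect group. An application to multiple roots of polynomials is also given.

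**Keywords:** Integer lattice, zero point, finite-valued correspondence, group labeling, total search problem, Frege proof

**AMS subject classification:** 47H10, 55M20, 68Q17, 03F20, 20F36, 90C60.

## 1 Introduction

Let $F$ assign to every lattice point $x$ of a square a set $F(x)$ of $d$ vectors in $\mathbb R^2$. Our problem is to compute a lattice point $x^*$ with
$$0\in F(x^*),$$
called a *discrete zero point* of $F$.

For $d=1$ the theory is well developed. Iimura [13] introduced direction preservation as a substitute for continuity on the lattice; see also Iimura, Murota and Tamura [14]. Yang [24] weakened it to the requirement that values at neighbouring points have a nonnegative inner product. Van der Laan, Talman and Yang [16] imposed this only within the simplices of a triangulation. They gave a vector labeling algorithm that walks through adjacent simplices to an exact zero point.

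Correspondences with finitely many separated values arise as the solution sets of regular systems of equations with parameters. Over a square they split into single-valued branches; see Schirmer [23] for the continuous case. The existence theorem of [16] therefore carries over as soon as one branch satisfies its boundary condition. So does the algorithm, which only has to keep track of its branch as it moves. One might expect the complexity of the problem to be unchanged as well.

Topological existence theorems have typically led to the classes based on path-following and modular counting. Brouwer's theorem gives problems complete for PPAD (Papadimitriou [21], Chen and Deng [6]), as does the hairy ball theorem (Goldberg and Hollender [8]). Antipodal conditions give PPA (Aisenberg, Bonet and Buss [1]), and cyclic symmetry of prime order $p$ gives PPA-$p$ (Filos-Ratsikas et al. [7]).

Classes that contain all of PPA, PPP and PLS have been defined by logical means; see Goldberg and Papadimitriou [9]. One of them, which we denote by $\mathcal F$, consists of the problems reducible to finding an error in an exponentially long Frege proof of a contradiction (Beckmann and Buss [5]). The complete problems for $\mathcal F$ known to us are this consistency problem and the local improvement principles of Kołodziejczyk, Nguyen and Thapen [15] and of [4]. Their instances describe a proof or a computation.

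We show that **the planar zero point problem with five values is complete for $\mathcal F$**, and that the same holds for every fixed $d\ge 5$. Thus local optimization, the pigeonhole principle and the parity argument all reduce to this one problem. For $d=2$ the problem is PPA-complete. For $d=3,4$ we prove hardness for PPA and PPA-3 but do not determine the exact class. Every zero point is accepted in these results. They therefore differ from the PSPACE-completeness of finding the particular solution at the end of a path (Goldberg, Papadimitriou and Savani [10]).

Our method replaces integer and vector labels by labels from a perfect group. That commutators can compute Boolean functions is the idea of Maurer and Rhodes [19] and of Barrington [2], who converts a *formula* into a word. We convert a *proof* into a planar diagram of such words, each edge of which can be computed efficiently without evaluating the formulas. A related algebraic description of Frege proofs, by noncommutative formulas, is due to Li, Tzameret and Wang [18]. The number five enters as it does in the theorem of Abel and Ruffini: it is the least degree of a nontrivial perfect permutation group.

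Section 2 contains the definitions and the main theorem, and Section 3 proves the upper bounds. Section 4 puts the problems in $\mathcal F$ into a normal form. Section 5 develops the group labeling method, and Section 6 converts group labels into correspondences. Section 7 applies the method to multiple roots of polynomials.

## 2 Discrete zero points of correspondences

Let $C=\{0,\dots,N\}^2$ with $N\ge2$. We use the $K$-triangulation. Two points of $C$ are *simplicially connected* if their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. We identify $\mathbb R^2$ with $\mathbb C$ when convenient.

For $x\in C$, let $F(x)$ be a list of $d$ vectors, and let $\operatorname{sep}(x)$ be the least distance between two entries of the list. For $d=1$ put $\operatorname{sep}(x)=\infty$. Values $a\in F(x)$ and $b\in F(y)$ are *close* if
$$|a-b|<\tfrac13\min\{\operatorname{sep}(x),\operatorname{sep}(y)\}.$$
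If every value at $x$ is close to a value at $y$, then closeness is a bijection between $F(x)$ and $F(y)$, by the triangle inequality.

Suppose that these bijections exist on all three sides of a triangle. Then their composition around the triangle is the identity. Indeed, a value at the vertex with the largest separation moves by less than that separation in three steps.

**Definition 2.1** *The correspondence $F$ is* simplicially local gross direction preserving *if, whenever $x$ and $y$ are simplicially connected, every $a\in F(x)$ is close to some $b\in F(y)$ with $a\cdot b\ge0$.*

**Assumption 2.2 Boundary Condition** *For a boundary point $x$, let $f(x)$ be the first value in the list $F(x)$. The values of $f$ at consecutive boundary points are close. For $i=1,2$, we have $f_i(x)\ge0$ when $x_i=0$ and $f_i(x)\le0$ when $x_i=N$.*

We call $F$ *valid* if it satisfies both conditions. For $d=1$ they are the hypotheses of Corollary 3.3 of [16], which asserts that a zero point exists.

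**Proposition 2.3** *Every valid correspondence has a discrete zero point.*

Proof: Following close values around a triangle gives the identity, so the same holds around every closed path of edges. Hence $f$ extends to a selection of $F$ on $C$ whose values are close along every edge. This selection is a valid instance with $d=1$. $\square$

The algorithm of [16] can be run on this selection, by following it from the boundary to the starting point and then from simplex to simplex. This does not give a reduction to PPAD, because an arbitrary value at an interior point cannot be recognized locally as belonging to the selection.

An instance of the search problem $\mathrm{Zero}(d)$ consists of $N$ in binary and a Boolean circuit that computes $F$ with rational values. A solution is a discrete zero point, or a point or pair of points that violates Definition 2.1 or Assumption 2.2. All reductions are polynomial-time many-one reductions.

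We define $\mathcal F$ through the *linear local improvement* problem, LLI. An instance has positions $0,\dots,A$, labels that are bit strings of a given length, and a bound $c$. Circuits compute

- the *score* of a label, which lies in $\{0,\dots,c-1\}$;
- an initial label for each position;
- a predicate $W_i$ and a new label $I_i$, both from the labels at $i-1,i,i+1$.

A position with score $s$ is *ready* if $s$ is even and its left and right neighbours have scores $s+1$ and $s$, or if $s$ is odd and they have scores $s$ and $s+1$. Conditions on missing neighbours are omitted. There are two kinds of solution:

1. A position $i$ at which the initial labels violate $W_i$, or whose initial score is not zero.
2. Labels on $i-2,\dots,i+2$ that satisfy $W_{i-1},W_i,W_{i+1}$ and make $i$ ready with score $s$, such that replacing the label at $i$ by $I_i$ fails to give score $s+1$ or violates one of the three predicates.

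A solution exists, since otherwise sweeping back and forth would raise the scores for ever. In $\mathrm{LLI}_{\log}$ the bound $c$ is given in unary.

We use the following results of [15] and [4]: *both $\mathrm{LLI}_{\log}$ and LLI are many-one complete for the NP search problems that are provably total in the bounded arithmetic theory $U^1_2$.* Let $\mathcal F$ be the class of NP search problems reducible to either of them. The Frege consistency problem is complete for this class, which contains PLS, PPP, PPA and PPAD; see [5].

**Theorem 2.4**

(i) *For every fixed $d\ge5$, $\mathrm{Zero}(d)$ is complete for $\mathcal F$.*

(ii) *$\mathrm{Zero}(2)$ is complete for PPA.*

(iii) *$\mathrm{Zero}(3)$ and $\mathrm{Zero}(4)$ belong to $\mathcal F$ and are hard for both PPA and PPA-3.*

*In each case hardness holds for valid instances whose values lie in a fixed finite subset of $\mathbb Z^2$.*

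In particular, if $\mathrm{Zero}(5)$ belongs to PPAD, then PLS, PPA and PPP are all contained in PPAD. Our reductions and the cited completeness results relativize. The separations of Beame et al. [3] therefore show that, relative to a suitable oracle, $\mathrm{Zero}(5)$ lies in neither PPA nor PPP.

## 3 A method for following a branch

An instance of the auxiliary problem Monodromy has a set of *sheets* over each point of $C$, of a common size given in unary. A circuit attaches a permutation of the sheets to each horizontal or vertical edge, and the reversed edge carries the inverse permutation. Another circuit marks a sheet $m(x)$ over each boundary point $x$.

A unit square is *flat* if transport around it is the identity. A boundary edge *respects the marks* if it carries the marked sheet to the marked sheet. Let $e^*$ be the edge from $(N-1,N)$ to $(N,N)$. A solution is one of the following:

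- a square that is not flat;
- a boundary edge other than $e^*$ that does not respect the marks;
- the edge $e^*$, if it does respect them.

**Lemma 3.1** *$\mathrm{Zero}(d)$ reduces to Monodromy with $2d$ sheets.*

Proof: A sheet over $x$ is a value in $F(x)$ together with a choice of its argument modulo $4\pi$. Along an edge, move to the close value and choose its argument within $\pi/2$ of the old one. This is possible because the inner product is nonnegative, and the choice is computed by sign tests. If the edge shows a zero point or a violation, use the identity instead.

Consider a square whose two triangles show no solution of $\mathrm{Zero}(d)$. Around either triangle each value returns to itself. Its argument changes by a multiple of $2\pi$ of size at most $3\pi/2$, hence by zero. So the square is flat.

Mark the value $f(x)$, with its argument in $[\pi/2,3\pi/2]$ on the right side, in $[0,\pi]$ on the bottom, in $[-\pi/2,\pi/2]$ on the left, and in $[-\pi,0]$ on the top. If this is impossible, then $x$ is a solution and we mark any sheet. The choices agree at three corners and differ by $2\pi$ at $(N,N)$, where we use the choice of the right side.

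Consecutive arguments on one side differ by at most $\pi$. In the absence of a violation they therefore differ by at most $\pi/2$. Thus a boundary edge that shows no solution of $\mathrm{Zero}(d)$ respects the marks if and only if it is not $e^*$. $\square$

**Lemma 3.2** *Monodromy reduces to LLI.*

Proof: Take positions $0,\dots,N$ and $c=2N$. A label at $i$ is a pair consisting of a score $s$ and a sheet over the point $z_i=(i,\lceil s/2\rceil)$. Strings that encode no pair are read as a default pair. The initial label is $(0,m(i,0))$.

The predicate $W_i$ makes two requirements. First, if $z_i$ is on the boundary, its sheet is the marked one. Second, if $i>0$, then $z_i$ is reached from $z_{i-1}$ by one step to the right followed by at most one step down, and this path carries the sheet at $z_{i-1}$ to the sheet at $z_i$.

The function $I_i$ increases the score by one when this is possible. For an even score it transports the sheet one step up. For an odd score it keeps the sheet.

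Suppose that $i$ is ready with score $2y$ and that the three predicates hold. The upward step preserves the relation with the left neighbour. It preserves the relation with the right neighbour if the square with lower left corner $(i,y)$ is flat. If the new point is on the boundary, its sheet is marked provided that one boundary edge respects the marks. This is the vertical edge just used when $i\in\{0,N\}$, and otherwise the top edge from $(i-1,N)$. It is never $e^*$.

For an odd score the point $z_i$ does not move, so the only possible failure is at $s=2N-1$. Only $i=N$ can be ready with this score, and then $W_{N-1}$ and $W_N$ say that $e^*$ respects the marks. Finally, a failure of the initial labels gives a bottom edge that does not respect the marks. In every case we obtain a solution of Monodromy. $\square$

**Lemma 3.3** *$\mathrm{Zero}(2)$ belongs to PPA.*

Proof: Name the four sheets of Lemma 3.1 by pairs $(k,\varepsilon)\in\mathbb F_2^2$, where $k$ indexes the value and $\varepsilon$ its argument. Choose the names so that the marked sheets are $(0,0)$. An edge $e$, directed to the right or upward, acts by
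$$(k,\varepsilon)\mapsto(k+\alpha_e,\ \varepsilon+\gamma_e+k\beta_e).$$
A boundary edge that shows no solution has $\alpha_e=0$, and it has $\gamma_e=1$ exactly when $e=e^*$.

Add $N$ columns on the right, pulling the data back along the map $(i,y)\mapsto(N,\max\{y,i-N\})$. The new squares are flat. The new bottom edges copy the old right side, and the new top and right edges carry the identity.

For a square with bottom, right, left and top edges $b,r,l,t$, flatness means that the four $\alpha$'s sum to zero, the four $\beta$'s sum to zero, and
$$\gamma_b+\gamma_r+\gamma_l+\gamma_t+\alpha_b\beta_r+\alpha_l\beta_t=0. \tag{3.1}$$
Write $\alpha(j,y)$ and $\alpha'(j,y)$ for the values of $\alpha$ on the horizontal and vertical edges starting at $(j,y)$. For an edge $e$ starting at $(i,y)$, put $\mu(e,j)=\beta_e\alpha(j,y)$ for $j<i$, and $\mu(e,i)=\gamma_e$.

Form a graph with nodes $(i,y,j)$, where $(i,y)$ is the lower left corner of a square and $0\le j\le i$. Each of the following links is present when both of its ends exist and its weight is 1.

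- The horizontal edge $e$ starting at $(i,y)$ links $(i,y-1,j)$ to $(i,y,j)$, with weight $\mu(e,j)$.
- The vertical edge $e$ starting at $(i,y)$ links $(i-1,y,\min\{j,i-1\})$ to $(i,y,j)$, with weight $\mu(e,j)$.
- The nodes $(i,y,j-1)$ and $(i,y,j)$ are linked with weight $\beta_t\alpha'(j,y)$, where $t$ is the top edge of their square.

Including the links with a missing end, the total weight at $(i,y,i)$ is the left side of (3.1). For $j<i$ the total weight is
$$(\beta_b+\beta_r+\beta_l)\,\alpha(j,y)+\beta_t\bigl(\alpha(j,y+1)+\alpha'(j,y)+\alpha'(j+1,y)\bigr).$$
This vanishes if the squares at $(i,y)$ and $(j,y)$ are flat.

Unless a boundary edge involved shows a solution, each link with a missing end has weight zero, apart from the single weight $\gamma_{e^*}=1$. Hence $(N-1,N-1,N-1)$ has odd degree or yields a solution, and every other node of odd degree yields a solution. Degrees are bounded and neighbours are computable in polynomial time, so this is a problem in PPA. $\square$

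## 4 Refutations of small depth

A *shallow refutation* for a search problem assigns to each instance a set of *gates* and a set of *facts*. Both are named by strings of polynomial length and have nonnegative integer *ranks* bounded by a polynomial. For a constant $q\ge3$ the following must hold.

(R1) A gate of rank 0 has a Boolean value. A gate of positive rank has a *definition*, which is a Boolean function of at most $q$ gates of smaller rank.

(R2) A fact of rank $\ell$ is a Boolean constraint on at most $q$ gates of rank at most $\ell$. If $\ell>0$, it has at most $q$ *premises*, which are facts of smaller rank. After its gates of rank $\ell$ are replaced by their definitions, it is a propositional consequence of its premises, with all gates regarded as free variables.

(R3) If the values of the gates violate a fact of rank 0, then a solution of the instance can be computed from that fact.

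(R4) One designated fact is the constant *false*.

All these data must be computable in polynomial time from the instance and the names. We do not assume that gates of positive rank can be evaluated efficiently.

The statement that a gate equals its definition is a fact without premises. Hence any consequence of boundedly many facts and definitions, involving boundedly many gates, can be made a fact by giving it a larger rank.

**Lemma 4.1** *$\mathrm{LLI}_{\log}$ has a shallow refutation.*

Proof: We use the standard translation of first-order arguments into propositional ones; see Paris and Wilkie [22]. Variables range over strings of one polynomial length $n$, large enough for positions and labels. A *relation* is a family of gates indexed by tuples of strings. Polynomial-time predicates are relations of rank 0, and polynomial-time functions are evaluated inside the indices.

Given a fixed formula in relations already constructed, introduce a gate for each subformula and each value of its free variables. Expand each quantifier as a binary tree of depth $n$. A sequent, with values for its free variables, is then a constraint on boundedly many gates.

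A fixed derivation in the sequent calculus becomes a derivation of facts. A propositional rule or a cut takes one step. A quantifier rule takes $n$ steps, with the side formulas carried along: instantiation follows one path of the tree, and an eigenvariable rule derives the fact at each node from those at its two children. Thus a fixed definition or deduction increases the rank by $O(n)$.

As facts of rank 0 we use instances of true statements about polynomial-time predicates, and the statements "$z$ is not a solution". An instance of an equality axiom is a tautology or follows from the fact that two strings differ. Induction is also available. From the facts $J(t-1)\to J(t)$ we derive $J(t)\to J(t')$ for all $t<t'$ by splitting the interval in half, which adds $O(n)$ to the rank.

*Iteration.* Let $S$ be a unary relation and let $T(t)$, $1\le t\le2^k$, be binary relations. We regard them as a Boolean vector and Boolean matrices. We construct a relation $X$ and derive
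$$X(0)=S,\qquad X(t)=X(t-1)T(t), \tag{4.1}$$
using the prefix scheme of Ladner and Fischer [17]. Put $T_0=T$ and $T_{j+1}(t)=T_j(2t-1)T_j(2t)$. Put $X_k(0)=S$ and $X_k(1)=S\,T_k(1)$, and for $j=k-1,\dots,0$ define
$$X_j(2t)=X_{j+1}(t),\qquad X_j(2t+1)=X_{j+1}(t)\,T_j(2t+1).$$
The recurrence for $X_j,T_j$ follows from that for $X_{j+1},T_{j+1}$. At odd arguments it is the definition, and at even arguments it is associativity of the Boolean matrix product. This is a fixed first-order deduction. Hence $X=X_0$ satisfies (4.1) after $O(k)$ fixed stages.

*The sweeps.* For $s=0,\dots,c$ we construct a relation $L_s$ between positions and labels and derive the following sentence $H_s$: the relation $L_s$ is the graph of a labeling, all its scores equal $s$, and it satisfies every $W_i$. For $s=0$ take the initial labels. Then $H_0$ follows from the absence of solutions of the first kind.

Given $L_s$, visit the positions from left to right if $s$ is even, and from right to left otherwise. Let $i$ be the $t$th position visited. Let $T(t)$ relate $\lambda$ to $\lambda'$ if $I_i$ returns $\lambda'$ when the preceding position has label $\lambda$ and the other two positions have their labels from $L_s$. Let $S$ hold of one dummy label. Define $L_{s+1}$ at $i$ to be $X(t)$.

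Let $J(t)$ say that each of the first $t$ positions visited has exactly one new label, that these labels have score $s+1$, and that together with the old labels at the remaining positions they satisfy every $W_i$. The implication $J(t-1)\to J(t)$ is a fixed deduction from $H_s$, (4.1) and the absence of solutions of the second kind. Induction gives $H_{s+1}$.

Finally, $H_c$ gives *false*, because no label has score $c$. There are polynomially many stages, each of one of finitely many forms. A gate or fact is named by its stage, its place in the fixed definition or deduction, and boundedly many strings. So (R1)–(R4) hold. $\square$

## 5 A group labeling method

Throughout this section, $G$ is a fixed finitely presented group with $H_1(G;\mathbb Z)=H_2(G;\mathbb Z)=0$, and $g$ is a fixed element of $G$. An example is the group $SL_2(\mathbb F_5)$ of order 120, which maps onto $A_5$.

A *diagram* is a rectangle of unit squares whose edges, directed to the right and upward, carry labels from a fixed finite subset of $G$. Its dimensions, in binary, and each of its labels must be computable in polynomial time. We require that the bottom side read $(g,1,\dots,1)$ and that all labels on the two vertical sides be 1. A square is *flat* if the product of its bottom and right labels equals the product of its left and top labels.

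**Theorem 5.1** *Suppose that a search problem has a shallow refutation. Then from each instance one can construct*

(i) *a diagram whose top labels are all 1 and in which every square that is not flat yields a solution;*

(ii) *a diagram whose squares are all flat and in which every top label other than 1 yields a solution.*

The proof rests on three lemmas.

Choose a finite set $B=B^{-1}\subset G$, containing 1 and $g$, such that $G$ is presented by the generators $B$ and the relations $ab=c$ that hold among them. To obtain $B$, start from a finite presentation. Take the generators, the prefixes of the relators and of a word for $g$, and all their inverses.

For a finite set $V$ of Boolean variables, let $G[V]$ be the group of all functions $\{0,1\}^V\to G$ under pointwise multiplication. It is presented by the $B$-valued functions and the relations $ab=c$ among them. Indeed, these relations split a function into its one-point parts, make parts at different points commute, and present each factor.

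A *letter* is a $B$-valued function that depends on at most $q$ variables. The key point is that letters suffice, however large $V$ is.

**Lemma 5.2** *The group $G[V]$ is presented by the letters and the relations $ab=c$ that hold among them.*

Proof: We may assume $|V|>q$. Let $\Gamma$ be the group with this presentation, and let $\pi:\Gamma\to G[V]$ be the natural map. For $U\subset V$ with $|U|\le q$ there is a homomorphism $G[U]\to\Gamma$. These homomorphisms are compatible with inclusions, so every function of at most $q$ variables names an element of $\Gamma$. Their images generate $\Gamma$, which is therefore perfect.

For $a\in G$ and a Boolean condition $Y$, let $a_Y$ be the function equal to $a$ where $Y$ holds and to 1 elsewhere. As functions,
$$[a_Y,b_Z]=[a,b]_{Y\wedge Z}.$$
Since $G$ is perfect, it follows that for nonempty $U$ the group $G[U]$ is generated by the $a_z$ with $z$ a literal in $U$. So $\pi$ is onto, and the elements $a_z$ generate $\Gamma$.

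For a literal $z$, let $N_z\subset\Gamma$ be generated by all $a_{z\wedge y}$, where $a\in G$ and $y$ is a literal. The elements $a_{z\wedge y}$ and $b_{\neg z\wedge y'}$ together involve at most three variables and have disjoint supports, so they commute in $\Gamma$. Also $a_y=a_{z\wedge y}\,a_{\neg z\wedge y}$ in $\Gamma$. Therefore
$$\Gamma=N_zN_{\neg z},\qquad [N_z,N_{\neg z}]=1,$$
and both subgroups are normal.

For an assignment $\omega$ to some of the variables, let $P_\omega$ be the intersection of the $N_z$ over the literals made true by $\omega$. We claim that, for any fixed set of variables, $\Gamma$ is the product of the corresponding $P_\omega$. Assume this for one set, and let $z$ be a further variable. All the subgroups involved are normal, so
$$\Gamma=[\Gamma,\Gamma]=\Bigl[\prod_\omega P_\omega,\ N_zN_{\neg z}\Bigr]\subset\prod_\omega(P_\omega\cap N_z)(P_\omega\cap N_{\neg z}).$$
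The claim follows by induction.

Now let $\omega$ assign all the variables. If $z$ is false at $\omega$, then $a_z\in N_z$ centralizes $P_\omega$. If $z$ is true at $\omega$, then $a_z=a\,(a_{\neg z})^{-1}$ acts on $P_\omega$ by conjugation in the same way as the constant $a$. Hence every $u\in\Gamma$ acts on $P_\omega$ in the same way as the constant $\pi(u)(\omega)$. In particular, $\ker\pi$ centralizes every $P_\omega$ and is therefore central.

The group $G[V]$ has $H_1=H_2=0$ by the Künneth formula, so each of its central extensions splits. Thus $\Gamma\cong\ker\pi\times G[V]$. Since $\Gamma$ is perfect, $\ker\pi=1$. $\square$

A *move justified by a constraint* replaces two adjacent letters $a,b$ of a word by letters $a',b'$ such that $ab=a'b'$ at every assignment satisfying the constraint. The constraint *true* is always allowed.

**Lemma 5.3** *Let $\mathcal C$ be a finite set of constraints, each on at most $q$ variables of $V$. Suppose that the products of two words agree at every assignment satisfying $\mathcal C$. Pad both words with letters 1, in any positions, to a sufficiently large common length. Then one can be transformed into the other by moves, each justified by a single member of $\mathcal C$ or by* true.

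Proof: Let $Y\in\mathcal C$ and let $\omega$ violate $Y$. The commutator of $a_{\neg Y}$ with $b_{\{\omega\}}$ is $[a,b]_{\{\omega\}}$. Since $G$ is perfect, the normal closure of the letters $a_{\neg Y}$, for $a\in B$ and $Y\in\mathcal C$, contains every function supported on the assignments that violate $\mathcal C$.

By Lemma 5.2, the two words are therefore equal modulo the relations $ab=c$ and $a_{\neg Y}=1$. The set of letters is closed under inversion. Hence the words are joined by finitely many replacements $ab\leftrightarrow c$ and $a_{\neg Y}\leftrightarrow1$, together with insertions and deletions of 1. With enough padding these are carried out by the moves
$$(a,b)\leftrightarrow(c,1),\qquad(a_{\neg Y},1)\leftrightarrow(1,1),\qquad(a,1)\leftrightarrow(1,a).\qquad\square$$

**Lemma 5.4** *A shallow refutation gives words $w_0,\dots,w_T\in B^L$ with the following properties.*

(a) *$w_0=(g,1,\dots,1)$ and $w_T=(1,\dots,1)$.*

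(b) *The word $w_{t+1}$ arises from $w_t$ by replacing one adjacent pair $a,b$ by a pair $a',b'$. If $ab\ne a'b'$, this step yields a solution.*

(c) *The numbers $L$ and $T$, each step, and each entry of each word are computable in polynomial time.*

Proof: Regard the gates as Boolean variables. A *history of level $\ell$* is a sequence of words of equal length whose letters depend on gates of rank at most $\ell$. Consecutive words are related by a recorded move, justified by *true* or by a fact of rank at most $\ell$.

Let $R$ be the rank of the fact *false*. That fact justifies the single move $(g,1)\to(1,1)$, which is a history of level $R$. We now refine a history of level $\ell>0$ to one of level $\ell-1$.

In a letter $a$, replace the gates of rank $\ell$ by their definitions. The result is a $B$-valued function $a^*$ of at most $q^2$ gates. By Lemma 5.2 it is the product of a word $E(a)$ of letters in these gates. Choose $E(a)$ from a fixed finite table, after sorting the gates by name. For a constant letter take $E(a)=a$.

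Consider a move $(a,b)\to(a',b')$ justified by $Y$. Let $\mathcal C$ be the set of premises of $Y$ if $Y$ is a fact of rank $\ell$, and let $\mathcal C=\{Y\}$ otherwise. By (R2), the products of $E(a)E(b)$ and $E(a')E(b')$ agree wherever $\mathcal C$ holds.

These words and constraints involve boundedly many gates. Up to renaming there are only finitely many such situations, independently of $\ell$ and of the instance. By Lemma 5.3 there are therefore constants $K$ and $K'$ with the following property. If every $E(a)$ is padded on the right to length $K$, then in each situation $E(a)E(b)$ is transformed into $E(a')E(b')$ by exactly $K'$ moves. Moves that change nothing are allowed. Fix these sequences in a second finite table.

Replace every letter of the history by its padded word, and every move by its $K'$ moves. The result is a history of level $\ell-1$. At level 0 we have $L=2K^R$ and $T=(K')^R$.

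Now evaluate all letters at the values of the gates of rank 0. Property (a) holds by the treatment of constant letters. If a step has $ab\ne a'b'$, then the fact justifying it is violated, so (R3) gives (b).

For (c), number positions and steps from zero. The $t$th move and the $i$th letter of the $t$th word are determined, through the tables, by the corresponding data for $\lfloor t/K'\rfloor$ and $\lfloor i/K\rfloor$ at the level above. This is one recursive call per level, and $R$ is polynomially bounded. $\square$

**Proof of Theorem 5.1.** Call a step of Lemma 5.4 *faulty* if $ab\ne a'b'$.

(i) Write $w_t$ on row $t$. Between rows $t$ and $t+1$, give the label $a^{-1}a'$ to the vertical edge in the middle of the replaced pair, and the label 1 to all other vertical edges. Every square is then flat, except for the square immediately to the right of this edge when the step is faulty.

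(ii) We store the error of each faulty step in a reserved part of the row. Take a rectangle of width $L+2LT$ and height $2LT$. Put $e_t=L+2L(T-t)$, and let *slot $t$* consist of the $2L$ columns between $e_t-2L$ and $e_t$.

Row $2Lt$ begins with $w_t$. For each faulty step $t'<t$, it carries the word $w_{t'+1}^{-1}w_{t'}$ in slot $t'$. Its other labels are 1. It remains to fill the $2L$ strips that belong to step $t$.

If the step is not faulty, perform it in the first strip as in (i), and copy the row through the other strips with vertical labels 1.

If the step is faulty, copy everything to the right of $e_t$. On the remaining vertices $(i,s)$, where $0\le i\le e_t$ and $0\le s\le2L$, define
$$h(i,s)=\max\{\min\{i,L\}-s,\ -i,\ -L,\ i-e_t+L\}.$$
For $0\le j\le L$, let $\Pi(j)$ and $\Pi(-j)$ be the products of the first $j$ entries of $w_t$ and of $w_{t+1}$, respectively. Label the edge from $u$ to $v$ by
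$$\Pi(h(u))^{-1}\,\Pi(h(v)).$$
All these squares are flat, since the labels telescope. Along an edge $h$ changes by at most 1. So each label is 1, or an entry of $w_t$ or $w_{t+1}$, or the inverse of such an entry. It can be computed without computing $\Pi$.

We have $h(0,s)=0$ and $h(e_t,s)=L$, so the vertical labels at both ends are 1. For $s=0$ we have $h=\min\{i,L\}$, and the row reads $w_t$ followed by 1's. For $s=2L$ the function $h$ falls from 0 to $-L$, stays there, and rises to $L$ within slot $t$. That row reads $w_{t+1}$, then 1's, then $w_{t+1}^{-1}w_t$, as required.

In the top row, labels other than 1 occur only in the slots of faulty steps. Each of them therefore yields a solution. $\square$

**Corollary 5.5** *Monodromy with five sheets and even permutations is complete for $\mathcal F$.*

Proof: Membership is Lemma 3.2. For hardness apply Lemma 4.1 and Theorem 5.1(i) with $G=SL_2(\mathbb F_5)$, choosing $g$ so that its image in $A_5$ moves the first sheet. Pad the diagram to a square with labels 1. Turn it through a half-turn, so that the edge labeled $g$ becomes $e^*$. Mark the first sheet everywhere. The only solutions are then squares that are not flat. $\square$

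## 6 From group labels to correspondences

Let $\mathcal U$ be the space of $d$-element subsets of $\mathbb C$, and let $\mathcal U^*$ consist of those that avoid 0. The fundamental group of $\mathcal U$ is the braid group $\mathrm{Br}_d$.

Fix a base set $Z\in\mathcal U^*$ and a point $z_1\in Z$. Let $\tau$ be a loop in $\mathcal U^*$ that moves only $z_1$, takes it once clockwise around 0, and is contractible in $\mathcal U$.

**Lemma 6.1** *Let $G$ be any fixed group, and let $\rho:G\to\pi_1(\mathcal U^*,Z)$ be a homomorphism such that $\rho(g)$ carries $z_1$ to another point of $Z$. From a diagram whose squares are all flat, one can construct in polynomial time a valid instance of $\mathrm{Zero}(d)$ with values in a fixed finite subset of $\mathbb Z^2$. Every zero point of this instance yields a top edge whose label $c$ satisfies $[\rho(c),\tau]\ne1$.*

Proof: After an orientation preserving homeomorphism of the plane that fixes 0, we may assume that $Z$ is rational. We take all loops and fillings to have piecewise linear branches with rational data. This is possible by approximation, and only finitely many are needed.

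For each label $c$ choose a loop representing $\rho(c)$, constant for $c=1$. For each type of flat square choose a filling of its boundary loop in $\mathcal U^*$. Place the diagram on $[0,1]\times[0,\frac13]$, with rows of equal height, the first column of width $\frac12$, and the other columns of equal width. This defines a map $\Phi$ on the lower third of the unit square. On the upper third put $\Phi(x_1,x_2)=\Phi(x_1,1-x_2)$.

The middle third has one cell above each top edge of the diagram. Put $\tau$ on both vertical sides of every such cell. A cell above the label $c$ then has the boundary loop $\rho(c)\,\tau\,\rho(c)^{-1}\tau^{-1}$. If this commutator is trivial, fill the cell in $\mathcal U^*$. Otherwise call the cell *exceptional* and fill it in $\mathcal U$, which is possible because $\tau$ is contractible there.

The restriction of $\Phi$ to the boundary of the unit square is the same for all diagrams. Follow the branch $\varphi$ that starts at $z_1$ over the origin, going counterclockwise. Along the bottom it moves to another point of $Z$. Along the right side it stays there. Along the top it retraces its path to $z_1$. Along the left side it goes once counterclockwise around 0. Thus $\varphi$ is closed and has winding number 1.

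The inward field $\psi(x)=(\frac12,\frac12)-x$ also has winding number 1. So the complex quotient $\psi/\varphi$ extends to a continuous function without zeros on the unit square. Approximate this function by a polynomial $\lambda(x_1,x_2)$ with Gaussian rational coefficients. If the approximation is good enough, $\lambda$ has no zero on the square, and $\lambda\varphi$ satisfies the inequalities of Assumption 2.2 strictly.

Choose a constant integer $\kappa$ so large that the points of $\kappa\lambda\Phi$ are always at distance at least 10 from one another, and have modulus at least 2 on every cell that is not exceptional. The branches have a Lipschitz constant that is at most linear in the dimensions of the diagram. Choose $N$ so that each branch changes by at most 1 between simplicially connected points of $C/N$. Define
$$F(x)=\{\lfloor z\rfloor : z\in\kappa\,\lambda(x/N)\,\Phi(x/N)\},$$
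rounding each coordinate down. On the boundary, list the value coming from $\varphi$ first.

Rounded values on one branch at simplicially connected points differ by at most 1 in each coordinate. They are close, since $3\sqrt2<10-\sqrt2$. Their inner product is nonnegative, since two integers that differ by at most 1 have a nonnegative product. Rounding also preserves the weak boundary inequalities. So $F$ is valid. If $0\in F(x)$, then a branch has modulus less than 2 at $x/N$, and this point lies in an exceptional cell. $\square$

We need one published result on braids. Gorin and Lin [11] proved that *for $d\ge5$ the commutator subgroup $\mathrm{Br}_d'$ is finitely generated and perfect.*

Write each of finitely many generators of $\mathrm{Br}_d'$ as a product of commutators, and keep only these relations. This gives a finitely presented perfect group $Q$ that maps onto $\mathrm{Br}_d'$. Its universal central extension $G_d$ has $H_1=H_2=0$; see Milnor [20, §5]. The group $G_d$ is finitely presented, because the kernel $H_2(Q)$ is finitely generated. Thus Section 5 applies to $G_d$, and $G_d$ maps onto $\mathrm{Br}_d'$.

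**Proof of Theorem 2.4.** The membership statements follow from Lemmas 3.1–3.3. In both hardness constructions we take $z_1=1$. The loop $\tau$ moves this point radially to $\frac12$, clockwise around the circle of radius $\frac12$, and back.

Let $d\ge5$ and $Z=\{1,\dots,d\}$. Realizing braids in the right half-plane gives a homomorphism $\mathrm{Br}_d\to\pi_1(\mathcal U^*,Z)$, and hence a homomorphism $\rho$ on $G_d$. Let $g$ map to $\sigma_1\sigma_2^{-1}\in\mathrm{Br}_d'$, where the $\sigma_i$ are the standard generators. This braid moves the point 1.

Apply Lemma 4.1, Theorem 5.1(ii) and Lemma 6.1 in turn. Every zero point yields a top label other than 1, and therefore a solution of the given instance of $\mathrm{LLI}_{\log}$. This proves (i).

For (ii) and (iii) we show hardness for PPA-$p$ for every prime $p\le d$. Recall that PPA-2 is PPA. The following problem is complete for PPA-$p$; see Hollender [12]. A directed graph on $\{0,\dots,T-1\}$ has bounded degrees and neighbours computable in polynomial time. The imbalance of a node is its outdegree minus its indegree, and node 0 has imbalance 1. Find another node whose imbalance is not divisible by $p$.

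Let $\phi(v,u)$ be the number of arcs from $v$ to $u$ minus the number from $u$ to $v$. We build a diagram over the additive group $\mathbb Z$ with $g=1$. For $0\le t\le T$, give the $v$th edge of row $t$ the label
$$[v=0]-\sum_{u:\ \min\{u,v\}<t}\phi(v,u).$$
Rows $t$ and $t+1$ differ only at node $t$ and its neighbours, and the differences sum to zero. Take their partial sums as the vertical labels. All squares are then flat, and all labels are bounded and computable in polynomial time. A top label that is not divisible by $p$ identifies a solution.

Let $Z$ consist of the $p$th roots of unity and $d-p$ points of modulus greater than 2. Let $\rho(1)$ rotate the roots of unity through $2\pi/p$. The full turn $\rho(p)$ commutes with $\tau$, since the inner $p$ points can be rotated rigidly at every stage of $\tau$. By Lemma 6.1, every zero point yields a top label that is not divisible by $p$. $\square$

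The proof of (i) does not extend to $d\le4$. The group $S_4$ is solvable, so a perfect group cannot move any of four branches. The exact complexity for $d=3$ and $d=4$ is left open.

## 7 Applications

Suppose that the solutions of a parametrized equation are followed around a closed loop of parameters and come back permuted. Then the equation is singular somewhere inside the loop. We determine the complexity of locating such a point for a polynomial in one variable, in the case where the winding number of the discriminant gives no information.

Let $\Delta(P)$ be the discriminant of a monic polynomial $P$ of degree $d$, and let $\|P\|$ be the largest modulus of a coefficient. Fix a loop $\gamma$ of monic polynomials without multiple roots, parametrized by the boundary of $[0,1]^2$. Assume that its coefficients are piecewise linear with Gaussian rational data. Fix $N_0$ such that, for $N\ge N_0$, each root moves between consecutive boundary points of $C/N$ by less than one twentieth of the least root separation on $\gamma$.

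An instance of $\mathrm{Root}(\gamma)$ consists of $N\ge N_0$ and a circuit that gives a monic polynomial $P_x$ of degree $d$, with Gaussian rational coefficients, at each interior point of $C$. On the boundary, $P_x=\gamma(x/N)$. A solution is a simplicially connected pair $x,y$ with
$$|\Delta(P_x)|\le(4\|P_x\|)^{d^2}\,\|P_x-P_y\|. \tag{7.1}$$
For samples of a bounded Lipschitz family, (7.1) gives $|\Delta(P_x)|=O(1/N)$, so $P_x$ has two nearly equal roots.

**Theorem 7.1** *Let $d\ge5$. Suppose that $\gamma$ permutes the roots nontrivially and that $\Delta\circ\gamma$ has winding number zero. Then $\mathrm{Root}(\gamma)$ is total and is complete for $\mathcal F$.*

Proof: We first reduce the problem to Monodromy. Suppose that (7.1) fails for $x,y$. Write $P=P_x$ and $M=4\|P\|$. Let $z_1,\dots,z_d$ be the roots of $P$, and let $s>0$ be their separation. All differences of roots have modulus at most $M$, so for each $i$,
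$$|\Delta(P)|\le s\,|P'(z_i)|\,M^{d^2-2d}.$$
On the circle $|z-z_i|=s/20$ we have
$$|P(z)|\ge\frac{s\,|P'(z_i)|}{10\cdot2^{d}},\qquad |P(z)-P_y(z)|\le dM^{d-1}\|P-P_y\|.$$
Since $10d\,2^d\le M^{d+1}$, the failure of (7.1) and Rouché's theorem give a root of $P_y$ within $s/20$ of each $z_i$.

Wherever $\Delta(P_x)\neq0$, compute the roots to within one hundredth of their separation, which takes polynomial time, and use these approximations as sheets. Where $\Delta(P_x)=0$, use arbitrary values. If (7.1) fails for both orders of $x,y$, then the two separations differ by a factor of at most $10/9$, and the approximations are matched by closeness as in Section 2. Use the closeness bijection on every edge where it exists, and the identity elsewhere. A square that is not flat then contains a pair satisfying (7.1).

At $(N,N)$ mark a root that is moved by the permutation of $\gamma$, and follow it clockwise around the boundary to $(N-1,N)$. Because $\gamma$ is fixed, the marked root at any boundary point is identified from a fixed finite table of approximations. By the choice of $N_0$, every boundary edge except $e^*$ respects the marks, and $e^*$ does not. Lemma 3.2 now gives totality and membership in $\mathcal F$.

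For hardness, identify $\mathcal U$ with the space of monic polynomials without multiple roots. The winding number of the discriminant is the abelianization map $\mathrm{Br}_d\to\mathbb Z$. So $\gamma$ is freely homotopic to the image of some $g\in G_d$. Take the diagram of Theorem 5.1(i) for this $g$ and a given instance of $\mathrm{LLI}_{\log}$.

Represent the labels by fixed loops of polynomials without multiple roots, constant for the label 1. Fill each flat square with polynomials without multiple roots. Fill each of the other squares in the convex space of all monic polynomials. All these loops and fillings come from a finite table and can be taken piecewise linear in the coefficients, with rational data.

Place the diagram on $[\frac14,\frac34]^2$, giving half of the width to the first column. Its boundary loop is then independent of the instance. Join this loop to $\gamma$ by a fixed piecewise linear homotopy without multiple roots.

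The resulting family has bounded coefficients and a Lipschitz constant that is at most linear in the dimensions of the diagram. Outside the squares that are not flat, $|\Delta|$ is bounded below by a positive constant. Choose $N$ to be a sufficiently large multiple of the sum of the two dimensions. Then (7.1) forces $x/N$ to lie in a square that is not flat, and this square yields a solution of the given instance. $\square$

For example, Theorem 7.1 applies to a loop of quintics whose roots trace the braid $\sigma_1\sigma_2^{-1}$. Passing to companion matrices gives the same hardness for locating a nearly repeated eigenvalue in a two-parameter family of complex $5\times5$ matrices.
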